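# A Complexity Dichotomy for Collective Inference on Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multiple path problem of Sheldon, Elmohamed and Kozen. An observer learns how many sample paths of a hidden Markov model output each symbol at each time, and must find the most probable collection of paths. The problem was known to be NP-hard when the model is part of the input, and polynomial when symbols identify states. We determine its complexity for every rational emission matrix, with counts written in binary. If no two symbols separate one pair of states from another by likelihood ratio, then the linear programming relaxation is exact and the problem is polynomial for all rational transition probabilities. Otherwise there is one fixed, time-homogeneous chain for which the problem is NP-hard. In particular, three states are always tractable, while an explicit model with four states and two symbols is hard.

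## 1 Introduction

In a Hidden Markov Model (HMM), a Markov chain moves through states that we cannot see, and each state outputs a symbol that we can. The Viterbi algorithm recovers the most probable state sequence from one sequence of symbols [2]. Population data are often less detailed. A survey of migrating birds, for example, records weekly counts and does not follow individuals.

With this application in mind, Sheldon, Elmohamed and Kozen [1] defined the *multiple path problem*: find the most probable collection of $M$ independent paths, given the number that output each symbol at each time. They wrote it as an integer program, stated that it is NP-hard by a reduction from SET COVER, and solved it by network flow when every symbol identifies its state. This leaves two questions. How much ambiguity can an efficient algorithm tolerate? And does the difficulty persist when the model is fixed and only the data vary?

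We answer both with one criterion. An emission matrix *splits* if there are symbols $\alpha,\beta$ and two disjoint pairs of states such that both states of the first pair favor $\alpha$ over $\beta$ strictly more than both states of the second. If the matrix does not split, the problem is solvable in polynomial time for any number of states. If it splits, there is a fixed chain for which the problem is NP-hard. Throughout, probabilities are rational and counts are written in binary. The hardness result needs binary counts: for a fixed model, dynamic programming over vectors of state counts takes time polynomial in $M$ and the path length.

Section 2 sets up the flow formulation. Section 3 states the dichotomy and proves its algorithmic half, with a point of exact arithmetic left to the appendix. Section 4 proves hardness, by showing that the counts alone can make a four-state chain test divisibility by Fibonacci numbers. Section 5 applies the theorem to concrete observation models.

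We close with related work. The framework of [1] is developed in Sheldon's thesis [3] and generalized by collective graphical models [4], where exact inference is NP-hard even on trees [5]. That line of work, including methods for chains [6–8], concerns the probability of count tables, which contains multinomial coefficients absent from our objective. We know of no earlier hardness result for the multiple path problem with a fixed model. The closest result in integer programming is by Briański et al. [9], who prove hardness for path-like programs with coefficients bounded by 8. Like them, we pass large integers through a chain of multiplications and divisions. Their reduction chooses the constraints along the chain, whereas ours can choose only the length and the right-hand side. Applying the Chinese remainder theorem to exponents is an idea used by Plaisted [10]. Recurrence (6) below is a variant of Devaney's piecewise linear map [11], and the appendix follows the sign-preserving rounding strategy of Frank and Tardos [12].

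## 2 Preliminaries

### 2.1 Data Model and Notation

A model has a state set $V$, an alphabet $\Sigma$, an initial distribution $\pi$, transition probabilities $p(u,v)$ and emission probabilities $B(v,\alpha)$. A sample path consists of states $y_0,\dots,y_L$ and symbols $o_0,\dots,o_L$, and has probability
$$\pi(y_0)\prod_{t<L}p(y_t,y_{t+1})\prod_{t\le L}B(y_t,o_t).$$
The observations give the number $N_t(\alpha)$ of paths that output $\alpha$ at time $t$, where $\sum_\alpha N_t(\alpha)=M$. We seek $M$ paths with these counts that maximize the product of their probabilities, or a report that no such collection has positive probability.

In [1], random emissions are encoded by duplicating states, and $\pi$ by a start state. The problem is the same. We keep $B$ explicit and do not count these auxiliary states.

### 2.2 The Trellis Graph and the Flow Formulation

The trellis has a node $(t,v)$ for each time and state. *Step* $t$ consists of the edges from time $t$ to time $t+1$. Define costs $c(u,v)=-\log p(u,v)$ and $e(v,\alpha)=-\log B(v,\alpha)$. Let $n_t(v)$ count the paths at a node, $x_t(u,v)$ those on an edge, and $z_t(v,\alpha)$ those that output $\alpha$ from node $(t,v)$. The integer program (IP) of [1] becomes
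$$\min\ -\sum_v n_0(v)\log\pi(v)+\sum_{t,u,v}c(u,v)\,x_t(u,v)+\sum_{t,v,\alpha}e(v,\alpha)\,z_t(v,\alpha)$$
over nonnegative integers satisfying
$$\sum_v x_t(u,v)=n_t(u),\qquad \sum_u x_t(u,v)=n_{t+1}(v),\tag{1}$$
$$\sum_\alpha z_t(v,\alpha)=n_t(v),\qquad \sum_v z_t(v,\alpha)=N_t(\alpha).\tag{2}$$
Variables of infinite cost are fixed at zero. Dropping integrality gives the linear program RELAX. We call $(n,x)$ the *hidden flow*.

A solution decomposes into polynomially many weighted sample paths of the same total cost, with integer weights if the solution is integral. We use freely that linear programming is polynomial and that network flow polytopes with integer data are integral [14].

## 3 The Dichotomy

Formally, $B$ *splits* if there are symbols $\alpha,\beta$ and four distinct states $u_1,u_2,v_1,v_2$ with
$$B(u_i,\alpha)\,B(v_j,\beta)>B(u_i,\beta)\,B(v_j,\alpha)\qquad\text{for all }i,j\in\{1,2\}.\tag{3}$$

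**Theorem 1.** *Let $B$ be a rational emission matrix, and let counts be written in binary.*

*(a) Suppose $B$ does not split. Then for all rational $\pi$ and $p$, RELAX has an integral optimum whenever it is feasible, and the multiple path problem is solvable in polynomial time. This holds with the whole model as input, even if the transitions vary with time.*

*(b) Suppose $B$ splits. Then there are a rational $\pi$ and a rational, time-homogeneous $p$ such that the multiple path problem for the fixed model $(\pi,p,B)$ is NP-hard. For this model, some feasible instances of RELAX have no integral optimum.*

### 3.1 The Efficient Case

Constraints (2) tie groups of states together, which in general destroys the network structure. A single group at each time is harmless, because its total is $M$ minus the flow through the other states. We show that, without splitting, an optimum has at most one such group.

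**Lemma 2.** *Suppose $B$ does not split, and add arbitrary integer bounds on the hidden flow variables to RELAX. Let $O$ be the polytope of hidden flows of optimal solutions. Every vertex of $O$ is integral and extends to an integral optimal solution.*

*Proof.* Let $(n,x)$ be a vertex of $O$. Given $n_t$, choosing $z_t$ is a transportation problem. A linear program with an optimum has a strictly complementary pair of primal and dual optima [13]. So we may choose an optimal $z_t$ and potentials satisfying
$$e(v,\alpha)\ge\phi_t(v)+\theta_t(\alpha),\qquad\text{with equality exactly when }z_t(v,\alpha)>0.$$
Let $H_t$ be the bipartite graph on $V\cup\Sigma$ formed by the support of $z_t$.

At most one component of $H_t$ contains two or more states. Indeed, any such component contains a symbol adjacent to two states. Suppose $\alpha$ is adjacent to $u_1,u_2$ in one component and $\beta$ to $v_1,v_2$ in another. Then
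$$e(u_i,\alpha)+e(v_j,\beta)=\phi_t(u_i)+\phi_t(v_j)+\theta_t(\alpha)+\theta_t(\beta)<e(u_i,\beta)+e(v_j,\alpha),$$
which is (3).

If $v$ is the only state in its component, then $n_t(v)$ is the sum of $N_t(\alpha)$ over the symbols of that component, so it is an integer. By integrality of network flows, there is an integral hidden flow $(n',x')$ of value $M$ in which every variable is the floor or ceiling of its value in $(n,x)$. The difference $n'_t-n_t$ has total zero and vanishes at every state that is alone in its component. Hence it sums to zero on each component of $H_t$.

Routing along a spanning forest, we obtain a signed vector $\delta_t$ supported on $H_t$, with state margins $n'_t-n_t$ and symbol margins zero. For small $\eta>0$, both points
$$(n,x,z)\pm\eta\,(n'-n,\ x'-x,\ \delta)$$
are feasible, since only fractional hidden flow variables and positive emission variables change. Their midpoint is optimal, so both are optimal. As $(n,x)$ is a vertex of $O$, it equals $(n',x')$. The transportation problems now have integer margins, and therefore integral optima. ∎

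*Proof of Theorem 1(a).* Lemma 2 gives the integral optimum. Suppose first that the costs are rational. Solve RELAX, then minimize the hidden flow variables one after another over the optimal face. This finds the lexicographically least point of $O$, which is a vertex, in polynomial time. Complete it with integral solutions of the transportation problems. The appendix reduces the actual logarithmic costs to rational ones without losing exact optimality. No step requires the transitions to be constant in time. ∎

## 4 The Hard Case

Suppose $B$ splits, and rename $u_1,u_2,v_1,v_2$ as $1,2,3,4$. Put $\sigma(1)=\sigma(2)=\alpha$ and $\sigma(3)=\sigma(4)=\beta$, and let $\bar\sigma(v)$ be the other of these two symbols. An emission from $v$ is *proper* if it equals $\sigma(v)$. By (3), $B_v=B(v,\sigma(v))$ is positive. Our observations will use only $\alpha$ and $\beta$.

### 4.1 The Markov Chain

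The chain starts in state 2. It has the following eight transitions, to which we assign *normal costs* with parameters $a$ and $b$. Any further states are absorbing and unreachable.

| $uv$ | 12 | 13 | 22 | 24 | 32 | 33 | 34 | 41 |
|---|---|---|---|---|---|---|---|---|
| $c_0(u,v)$ | $a-b$ | 0 | $a$ | 0 | 0 | 0 | $b$ | $a+b$ |

Call a transition matrix with this support *good* if there are real numbers $a,b,\kappa_\alpha,\kappa_\beta,\psi(1),\dots,\psi(4)$ such that $0<b<a<3b$,
$$c(u,v)+e(u,\sigma(u))=c_0(u,v)+\psi(u)-\psi(v)+\kappa_{\sigma(u)}\tag{4}$$
on all eight transitions, and
$$\gamma(v):=e(v,\bar\sigma(v))-e(v,\sigma(v))+\kappa_{\sigma(v)}-\kappa_{\bar\sigma(v)}>120b$$
for $v=1,\dots,4$. The value $\gamma(v)=\infty$ is allowed.

**Lemma 3.** *There is a good transition matrix with rational entries.*

*Proof.* We first find a real one. Put $d(v)=e(v,\bar\sigma(v))-e(v,\sigma(v))$. By (3), $d(u)+d(v)>0$ for $u\in\{1,2\}$ and $v\in\{3,4\}$. So we can choose $\kappa_\alpha-\kappa_\beta$ to make every $\gamma(v)$ positive. Take $b>0$ with $120b<\min_v\gamma(v)$, and $a=2b$.

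Define $E(u,v)=\exp(-c_0(u,v)-\kappa_{\sigma(u)})/B_u$ on the eight transitions and $E(u,v)=0$ elsewhere. This matrix is irreducible, so it has a positive eigenvector $\chi$ with eigenvalue $\rho>0$. Then $p(u,v)=E(u,v)\chi(v)/(\rho\chi(u))$ is stochastic. It satisfies (4) with $\psi=\log\chi$, after adding $\log\rho$ to both $\kappa_\alpha$ and $\kappa_\beta$. Hence it is good.

Next we perturb it. Normalize $\psi(2)=0$, so the right side of (4) is a linear function $C=(C_{uv})$ of seven parameters. Substitution gives
$$\begin{aligned}C_{33}+2C_{22}&=C_{12}+C_{24}+C_{41},\\ 2a&=C_{12}+C_{22}+C_{33}+C_{34}-C_{13}-C_{24}-2C_{32},\\ 2b&=C_{13}+C_{22}+C_{34}-C_{12}-C_{24}-C_{33}.\end{aligned}\tag{5}$$
Also $\kappa_\beta=C_{33}$ and $\kappa_\alpha=C_{22}-a$, after which $\psi$ is determined. The map is therefore a linear bijection onto the hyperplane of $\mathbb R^8$ given by the first line of (5).

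The remaining requirements for goodness are strict inequalities. So every sufficiently close stochastic matrix with the same support is good, provided the left side of (4) lies in that hyperplane. Since $p_{41}=1$, this condition reads
$$p_{33}=\frac{p_{12}\,p_{24}\,B_1B_4}{p_{22}^2\,B_2B_3}.$$
Choose nearby rational values of $p_{12},p_{22},p_{32}$. This equation and the row sums then determine the other entries, which are nearby and rational. ∎

Fix a rational good matrix for the rest of the section.

### 4.2 Reduction to Tight Flows

The costs are the same at every step, but we can confine optimal paths to a set of edges that varies with period 14. Define a periodic sequence $w_t$, and a *type* $s_t\in\{+1,0,-1\}$ for each step, as follows.

| $t \bmod 14$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $w_t$ | $3b$ | $9b$ | $7b$ | $-b$ | $a-6b$ | $8b-a$ | $15b-2a$ |
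| type | + | + | + | 0 | − | + | + |

| $t \bmod 14$ | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|
| $w_t$ | $8b-a$ | $a-6b$ | $-b$ | $7b$ | $9b$ | $3b$ | $-5b$ |
| type | + | − | 0 | + | + | + | − |

Because $b<a<3b$, we have $w_t>a$ at type $+$, $w_t<-a$ at type $-$, and $|w_t|<13b$ always. Put $h_t=\max(|w_t|,a)$ and $\mu_t=\max(w_t,-b)$. The tables give
$$w_{t-1}+w_{t+1}=h_t+b.\tag{6}$$

Define potentials on states $1,2,3,4$ by
$$f_t=(w_t,\ 0,\ \mu_t,\ \mu_t-w_{t-1}),\qquad g_t=(\mu_t-w_{t-1}+a+b,\ \ \mu_t+a-h_t,\ \ w_t,\ \ 0).$$
All entries have absolute value at most $30b$. By (6), $g_{t-1}(1)-g_{t-1}(2)=w_t$, and by definition $g_{t-1}(3)-g_{t-1}(4)=w_{t-1}$. Hence $g_{t-1}(v)-f_t(v)$ depends only on $\sigma(v)$. Call it $\lambda_t(\sigma(v))$, and note that $|\lambda_t|\le60b$.

The reduced costs $r_t(u,v)=c_0(u,v)+f_t(u)-g_t(v)$ vanish on edges 13, 24 and 41. The others are:

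| $uv$ | 12 | 22 | 32 | 33 | 34 |
|---|---|---|---|---|---|
| $r_t(u,v)$ | $h_t+w_t-\mu_t-b$ | $h_t-\mu_t$ | $h_t-a$ | $\mu_t-w_t$ | $\mu_t+b$ |

At types $+,-,0$, the pair $(h_t,\mu_t)$ equals $(w_t,w_t)$, $(-w_t,-b)$, $(a,-b)$ respectively. So every reduced cost is nonnegative. Call an edge *tight* if its reduced cost is zero. The tight edges are 13, 24, 41 and
$$\text{22, 33 at type }+;\qquad \text{12, 34 at type }-;\qquad \text{32, 33, 34 at type }0.$$

Given a time $T\geq1$ and observations, a *tight flow* is a nonnegative, possibly fractional flow of $M$ units from $(0,2)$ to $(T,3)$ that uses only tight edges and has $n_t(1)+n_t(2)=N_t(\alpha)$ for all $t\le T$.

**Lemma 4.** *There is a constant $K$, depending only on the model, with the following property. Let $L=T+K$, $N_0(\alpha)=M$, and $N_t(\beta)=M$ for $T\le t\le L$. If a tight flow exists, then RELAX is feasible and each of its optima restricts to a tight flow. If an integral tight flow exists, then IP and RELAX have the same value.*

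*Proof.* Consider one path in a decomposition of a feasible solution. By (4), its cost is
$$\psi(2)+\sum_{t\le L}\kappa_{o_t}+\sum_{t<L}c_0(y_t,y_{t+1})+\sum_{t:\,o_t\ne\sigma(y_t)}\gamma(y_t)+\omega(y_L),$$
where $\omega(v)=e(v,\sigma(v))-\kappa_{\sigma(v)}-\psi(v)$ is finite. Substituting $c_0(u,v)=r_t(u,v)-f_t(u)+g_t(v)$ for $t<T$ splits this into three parts:
$$\begin{aligned}
\mathrm{I}&=\psi(2)+\sum_{t\le L}\kappa_{o_t}+\sum_{0<t<T}\lambda_t(o_t),\\
\mathrm{II}&=\sum_{t<T}r_t(y_t,y_{t+1})+\sum_{\substack{0<t<T\\ o_t\ne\sigma(y_t)}}\bigl(\gamma(y_t)+\lambda_t(\sigma(y_t))-\lambda_t(o_t)\bigr),\\
\mathrm{III}&=g_{T-1}(y_T)+\sum_{T\le t<L}c_0(y_t,y_{t+1})+\sum_{\substack{T\le t\le L\\ y_t\in\{1,2\}}}\gamma(y_t)+\omega(y_L).
\end{aligned}$$
The total of part I over all paths is fixed by the observations. Since $\gamma>120b$, part II is nonnegative. It vanishes exactly when the first $T$ steps are tight and all emissions before time $T$ are proper.

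Part III depends only on $y_T,\dots,y_L$. We claim that for large $K$ every minimizer has $y_T=3$. Recall that $c_0\ge0$, that $c_0(3,3)=0$, and that state 4 is always followed by state 1.

- A sequence that avoids state 3 visits $\{1,2\}$ at least $K/2$ times. For a large enough constant $K$, it costs more than staying at 3.
- A sequence that first visits 3 after time $T$ has visited $\{1,2\}$ before then. Replacing this prefix by a stay at 3 saves more than $120b$ in the $\gamma$ terms and changes $g_{T-1}$ by at most $60b$.

This proves the claim. Minimizing parts II and III separately gives a lower bound for RELAX, and any solution attaining it restricts to a tight flow. Conversely, a tight flow attains the bound if we give it proper emissions up to time $T$ and continue every path along one minimizer of part III. This extension preserves integrality. ∎

### 4.3 Differences of Flows and Fibonacci Numbers

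A *difference* is a signed flow $\Delta$ on the tight edges of steps $0,\dots,T-1$ whose node values sum to zero on $\{1,2\}$ and on $\{3,4\}$ at every time. Edge 41 is the only edge leaving 4 and the only edge entering 1. So the node values at time $t$ have the form
$$(\zeta_t,\ -\zeta_t,\ -\zeta_{t+1},\ \zeta_{t+1}).$$

Call edges 33 and 34 at a step of type 0 *optional*. Every other tight edge is the only tight edge leaving its tail or the only one entering its head. The edge values are therefore as follows, with one free parameter $\varepsilon$ at each step of type 0.

| type | 13 | 24 | 41 | remaining edges |
|---|---|---|---|---|
| + | $\zeta_t$ | $\zeta_{t+2}$ | $\zeta_{t+1}$ | 22 and 33: $-\zeta_{t+1}$ |
| − | $-\zeta_{t+2}$ | $-\zeta_t$ | $\zeta_{t+1}$ | 12 and 34: $-\zeta_{t+1}$ |
| 0 | $\zeta_t$ | $-\zeta_t$ | $\zeta_{t+1}$ | 32: $-\zeta_{t+1}$; 34: $\varepsilon$; 33: $-\varepsilon$ |

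These values conserve flow if and only if
$$\zeta_{t+2}=s_t\zeta_{t+1}-\zeta_t+\varepsilon,\tag{7}$$
where $\varepsilon$ is absent at types $+$ and $-$. Thus differences correspond exactly to solutions of (7).

Call step $t=14k+3$ *gate* $k$. Write $\varepsilon_k$ for its parameter, and put $(X_k,Y_k)=(-\zeta_t,\zeta_{t+1})$. We will force $\varepsilon=0$ at all steps congruent to 9 modulo 14.

By (7), three consecutive steps of type $+$ negate the pair $(\zeta_t,\zeta_{t+1})$. With $X=X_k+\varepsilon_k$ and $Y=Y_k$, this pair evolves from gate $k$ as follows.

| after steps (mod 14) | pair | after steps (mod 14) | pair |
|---|---|---|---|
| 3 | $(Y,\,X)$ | 9 | $(-Y,\,-X-Y)$ |
| 4 | $(X,\,-X-Y)$ | 10–12 | $(Y,\,X+Y)$ |
| 5–7 | $(-X,\,X+Y)$ | 13 | $(X+Y,\,-X-2Y)$ |
| 8 | $(X+Y,\,-Y)$ | 0–2 | $(-X-Y,\,X+2Y)$ |

Consequently
$$\begin{pmatrix}X_{k+1}\\Y_{k+1}\end{pmatrix}=W\begin{pmatrix}X_k+\varepsilon_k\\Y_k\end{pmatrix},\qquad W=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad W^j=\begin{pmatrix}F_{2j-1}&F_{2j}\\F_{2j}&F_{2j+1}\end{pmatrix},\tag{8}$$
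where $F_1=F_2=1$ and $F_{j+2}=F_{j+1}+F_j$.

We need two classical facts. First, $\gcd(F_i,F_j)=F_{\gcd(i,j)}$. Second, $F_{j+4q}\equiv F_j\pmod{F_q}$. For the second, let $\Phi=\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$. Modulo $F_q$ we have $\Phi^q\equiv F_{q-1}I$. Taking determinants gives $F_{q-1}^2\equiv\pm1$, so $\Phi^{4q}\equiv I$.

### 4.4 Encoding Three-Dimensional Matching

An instance of 3-DIMENSIONAL MATCHING consists of $m\ge1$ distinct triples $\tau\in\{1,\dots,\nu\}^3$. A *matching* is a subset in which every value occurs exactly once in each coordinate. Deciding whether a matching exists is NP-complete [15].

**A divisibility test.** Put
$$G_j=F_{4mj},\qquad Z=\sum_{j=1}^{\nu}G_j,\qquad q_i=4m(\nu+1)+2i-1\quad(i=1,2,3).$$
The $q_i$ are three consecutive odd numbers, so they are pairwise coprime, and so are the $F_{q_i}$. For each triple $\tau$, let $j_\tau\in\{1,\dots,q_1q_2q_3\}$ satisfy $j_\tau\equiv m\tau_i\pmod{q_i}$ for $i=1,2,3$. Since $m\nu<q_i$, distinct triples receive distinct numbers.

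**Lemma 5.** *A set $S$ of the given triples is a matching if and only if $F_{q_1}F_{q_2}F_{q_3}$ divides $\sum_{\tau\in S}F_{4j_\tau}-Z$.*

*Proof.* Let $d_{ij}\in\{0,\dots,m\}$ count the triples of $S$ whose $i$th coordinate is $j$. By periodicity,
$$\sum_{\tau\in S}F_{4j_\tau}\equiv\sum_{j=1}^{\nu}d_{ij}G_j\pmod{F_{q_i}}.$$
We have $G_{j+1}\ge4^mG_j\ge(m+1)G_j$, so by induction $m(G_1+\dots+G_j)<G_{j+1}$. Hence sums with digits in $\{0,\dots,m\}$ are distinct for distinct digit vectors, and all are smaller than $G_{\nu+1}\le F_{q_i}$. The displayed sum is therefore congruent to $Z$ exactly when $d_{ij}=1$ for all $j$. Coprimality completes the proof. ∎

**The gates.** Put
$$R_0=2q_1q_2q_3,\qquad R_i=R_{i-1}+\frac{q_i+1}{2}\quad(i=1,2,3),\qquad R=R_3+1,\qquad T=14R+13.$$
We will construct observations that impose the following rules on a difference.

1. Initially $\zeta_0=\zeta_1=0$, so $X_0=Y_0=0$.
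2. At the *choice gate* $k=R_0-2j_\tau$ of each triple, $0\le\varepsilon_k\le1$.
3. At gate $k=R_0-1$, $\varepsilon_k=-Z$.
4. The gates $R_0,R_1,R_2,R_3,R$ are *open*. At every step of type 0 not yet mentioned, $\varepsilon=0$.
5. $X_{R_1}=X_{R_2}=X_{R_3}=0$.

Suppose an integral difference obeys these rules, and let $S$ be the set of triples whose choice gate has $\varepsilon=1$. By (8),
$$Y_{R_0}=\sum_{\tau\in S}F_{4j_\tau}-Z.\tag{9}$$
Running (8) backward from $(0,Y_{R_i})$ to the preceding open gate gives
$$X_{R_{i-1}}+\varepsilon_{R_{i-1}}=-F_{q_i+1}Y_{R_i},\qquad Y_{R_{i-1}}=F_{q_i}Y_{R_i}.\tag{10}$$
So $Y_{R_0}=F_{q_1}F_{q_2}F_{q_3}Y_{R_3}$, and $S$ is a matching by Lemma 5.

**The observations.** Form a graph $\Gamma$ from the tight edges on times $0,\dots,T$. Delete the optional edges except at open gates. Then, at the following times, keep only the listed states:

- at times $0,1,2$, the sets $\{2\},\{2,4\},\{1,2,4\}$;
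- at times $T-2,T-1,T$, the sets $\{1,3,4\},\{1,3\},\{3\}$;
- at times $14R_i+2,\ 14R_i+3$, for $i=1,2,3$, the sets $\{1,2,3\},\{3,4\}$.

At every step, the remaining edges meet all remaining nodes on both sides. Where no node is deleted, the non-optional edges already do so. At gates $R_1,R_2,R_3$, edges 32, 33, 34, 41 do so. Every other affected step has type $+$, and the claim follows from its edge list 13, 22, 24, 33, 41. Hence every node and edge of $\Gamma$ lies on a path in $\Gamma$ from $(0,2)$ to $(T,3)$.

Let $A=(m+Z)3^R$. Define a signed integral flow $x^\circ$ as the sum of the following paths from $(0,2)$ to $(T,3)$:

- for each edge of $\Gamma$, a path in $\Gamma$ through it, with weight $5A+Z$;
- for each choice gate, a path through its edge 33, with weight 1;
- at gate $R_0-1$, a path through edge 34 with weight $Z$ and a path through edge 33 with weight $-Z$.

The paths in the last two items lie in $\Gamma$ apart from the named edge. Only one path has negative weight, so every edge and node of $\Gamma$ carries at least $5A$. Deleted nodes carry zero.

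Let $M$ be the value of $x^\circ$. For $t\le T$, let $N_t(\alpha)$ and $N_t(\beta)$ be its totals on $\{1,2\}$ and $\{3,4\}$. Append $K$ further times at which all paths output $\beta$. These observations satisfy the hypotheses of Lemma 4. They can be computed in polynomial time, since $R=O((m\nu)^3)$ and all numbers have $O(R)$ bits.

**Lemma 6.** *These observations always admit a tight flow. They admit an integral tight flow if and only if a matching exists.*

*Proof.* Let $x$ be an integral tight flow. Then $\Delta=x-x^\circ$ is an integral difference. Both flows start in state 2, which gives rule 1. At a step of type 0, nonnegativity of $x$ gives
$$-x^\circ_t(3,4)\le\varepsilon\le x^\circ_t(3,3),$$
which gives rules 2–4. At time $14R_i+3$ we have $N_t(\alpha)=0$, so both flows vanish in state 1. This gives rule 5. As shown above, a matching exists.

Conversely, take any set $S$ of triples. Define a difference $\Delta$ by rules 1–4, with $\varepsilon=1$ at the choice gates of $S$ and $\varepsilon=0$ at the other choice gates. It remains to set the open gates. Starting from (9), define $Y_{R_i}$ and $\varepsilon_{R_{i-1}}$ by (10) for $i=1,2,3$, so that rule 5 holds. Then put
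$$\varepsilon_{R_3}=-2Y_{R_3},\qquad\varepsilon_R=Y_{R_3}.$$
By (8), $(X_R+\varepsilon_R,Y_R)=(0,0)$, so $\zeta_t=0$ for $t\ge14R+4$. If $S$ is a matching, Lemma 5 shows that $\Delta$ is integral. We check that $x^\circ+\Delta$ is nonnegative for every $S$.

*Edges of $\Gamma$.* Both $W$ and $W^{-1}$ have maximum absolute row sum 3. The parameters before gate $R_0$ have total absolute value at most $m+Z$, and $|Y_{R_i}|\le|Y_{R_0}|$. Apply (8) forward up to $R_0$, backward from $R_1,R_2,R_3$, and directly at the last two gates. This bounds every $|X_k|$, $|X_k+\varepsilon_k|$ and $|Y_k|$ by $A$. By (7) and the tables of section 4.3, every edge value of $\Delta$ has absolute value at most $5A$, which is at most the value of $x^\circ$.

*Optional edges outside open gates.* These are nonnegative by rules 2–4.

*Edges at deleted nodes.* Here $x^\circ=0$, and $\Delta=0$ as well. Indeed, $\Delta$ vanishes on the first three and last three steps. For $t=14R_i+3$, the edges concerned are 24 at step $t-2$, edges 22 and 41 at step $t-1$, and edges 13 and 24 at step $t$. Each has value $\pm\zeta_t=0$ by rule 5.

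So $x^\circ+\Delta$ is a tight flow, and it is integral when $S$ is a matching. ∎

*Proof of Theorem 1(b).* Use the model of Lemma 3 and the observations above. If a matching exists, Lemmas 4 and 6 show that IP is feasible and that each of its optima restricts to an integral tight flow. If none exists, there is no integral tight flow. Testing an optimum for tightness therefore decides 3-DIMENSIONAL MATCHING. When there is no matching, the same lemmas show that RELAX is feasible and has no integral optimum. ∎

## 5 Demonstration

We now apply Theorem 1 to several kinds of observation, still with rational probabilities and binary counts.

### 5.1 Observation Models

**Few states.** A matrix with at most three states cannot split. Every such model is tractable, for any alphabet and any noise. With two symbols, the matrix splits as soon as four states have distinct values of $B(v,\alpha)$.

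**Deterministic outputs.** Suppose each state outputs a single symbol, as in [1]. Call a symbol *ambiguous* if several states output it. The matrix splits exactly when at least two symbols are ambiguous. Thus the efficient case of [1] extends from no ambiguous symbols to one, shared by any number of states. Unless P = NP, it extends to no other output map.

**Missed and misplaced reports.** Let $V\subseteq\Sigma$. Suppose a bird at $v$ is reported correctly with probability $1-\eta_v$. Otherwise its report is drawn from a common distribution $\varrho$, which may include a symbol for "not seen". Then
$$B(v,\alpha)=(1-\eta_v)\mathbf 1[\alpha=v]+\eta_v\varrho(\alpha).$$
The inequality in (3) requires $u_i=\alpha$ or $v_j=\beta$, and this cannot hold for all four pairs $(i,j)$. So this noisy model is tractable for any number of locations.

### 5.2 An Explicit Hard Model

Let states 1 and 2 always output $\alpha$, and let states 3 and 4 always output $\beta$. Start in state 2, and take
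$$p=\begin{pmatrix}0&0.3&0.7&0\\0&0.5&0&0.5\\0&0.3&0.6&0.1\\1&0&0&0\end{pmatrix}.$$

**Corollary 7.** *The multiple path problem for this model, with binary counts, is NP-hard. For every fixed $\epsilon>0$, it is NP-hard even to find a feasible collection whose probability is within a factor $\exp(\ell^{1-\epsilon})$ of the optimum, where $\ell$ is the input length.*

*Proof.* We have $p_{33}p_{22}^2=0.15=p_{12}p_{24}p_{41}$, so the costs lie in the hyperplane of Lemma 3. Equation (5) gives $\exp(2a)=7/2$ and $\exp(2b)=18/7$, so $0<b<a<3b$. Every $\gamma(v)$ is infinite. The matrix is therefore good, and section 4 applies with $K=1$.

For the approximation bound, concatenate $Q$ copies of the observations, separated by single times at which all paths output $\alpha$. Two consecutive outputs $\alpha$ force the second state to be 2, so every copy starts in state 2 and the copies are independent. From either final state of a copy there is a unique route across the separator. Its cost changes only the function $\omega$ in Lemma 4.

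Let $\delta>0$ be the least positive reduced cost. If a matching exists, each copy that is not tight costs at least $\delta$ more than its optimum. So any integral solution whose cost exceeds the optimum by less than $Q\delta$ has a tight copy. If no matching exists, no integral solution has one. Since $\ell$ is linear in $Q$, a polynomially large $Q$ makes $Q\delta>\ell^{1-\epsilon}$. ∎

## A Exact Optimization with Logarithmic Costs

We complete Theorem 1(a) by replacing the costs with rational numbers in a way that preserves optimality. Suppose all numerators and denominators of the positive probabilities are below $2^s$. Let $J$ be $4|V|$ times the number of variables. Call an integer combination of finite costs *short* if its coefficients have total absolute value at most $J$.

Given positive integers, factor refinement [16] finds in polynomial time pairwise coprime integers $b_i>1$ such that each given integer is a product of their powers. Apply it to the numerators and denominators. Each finite cost becomes an integer combination of the $\log b_i$, with total absolute coefficient at most $2s$. Replace every $\log b_i$ by a rational within $2^{-sJ}/(4sJ)$ of it, and call the results the *rounded costs*.

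Rounding preserves the sign of every short combination. If its true value is zero, coprimality forces the coefficient of each $\log b_i$ to vanish, so its rounded value is also zero. Otherwise it is the logarithm of a ratio of distinct positive integers below $2^{sJ}$. Its absolute value is then at least $2^{-sJ}$, and the rounding error is at most half of this bound.

The proof of Lemma 2 uses only that the emission costs do not satisfy the logarithmic form of (3). This property depends only on which costs are infinite and on signs of short combinations, so the lemma holds for the rounded costs. We may therefore compute an integral optimum $\xi=(n,x,z)$ for them as in section 3.1.

Suppose $\xi$ is not optimal for the true costs. By convexity, some cheaper fractional solution has every hidden flow variable within 1 of its value in $\xi$. Lemma 2, applied with these bounds and the true costs, gives a cheaper integral solution $\xi'=(n',x',z')$ within the same bounds.

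For each $t$, decompose $z'_t-z_t$ into unit paths and simple cycles of the bipartite emission graph, each agreeing in sign with $z'_t-z_t$. There are at most $|V|$ paths, because $\|n'_t-n_t\|_1\le|V|$. Each cycle can be added to $\xi$ without losing feasibility, so its rounded cost is nonnegative. Its cost is a short combination, so its true cost is nonnegative too.

Remove all these cycles from $\xi'$. The result is feasible, is cheaper than $\xi$ under the true costs, and differs from $\xi$ by at most $|V|$ in each variable. The cost difference is therefore a short combination, and is negative under the rounded costs as well. This contradicts the choice of $\xi$. ∎
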